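# The Price of Separating Guidance from Navigation: Nearly Tight Bounds for Time-Varying Linear Systems and a Universal Flyby Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spacecraft approaching an interstellar object steers on the estimate supplied by its navigation filter. This architecture is optimal for linear dynamics with quadratic cost, but missions are judged by delta-V and miss distance. This paper determines how much it can lose, up to a logarithm of the horizon. Consider any discrete-time, time-varying linear system with $n$ states, $m$ inputs, $T$ stages and norm costs, whose information is unaffected by the control. We show that one linear law, fed only with conditional means and designed without a noise model, is within a factor $O(m+n\min\{n,\log 2T\})$ of the best causal policy for every integrable noise distribution. Conversely, there are problems on which every policy restricted to a given finite number of conditional moments loses a factor arbitrarily close to $n+1$, even if it is nonlinear, randomized and designed for the true distribution. When only the terminal state is charged, $n+1$ is the exact worst case. For a flyby in nonlinear gravity with a small gradient and a known spacecraft state, we give an explicit law whose expected delta-V plus weighted miss is at most about $2e$ times the optimum. No linear law has a smaller constant on long gravity-free approaches.

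## Nomenclature

| Symbol | Meaning |
|---|---|
| $d$ | output under zero input |
| $\mathbb E_s$ | conditional expectation given the information $\mathcal F_s$ |
| $H$ | map from input sequences to output sequences |
| $J_p,\ J_p^*$ | cost, and its infimum over causal policies |
| $N_s$ | outputs produced by inputs applied from stage $s$ on |
| $n,\ m,\ T$ | numbers of states, inputs and stages |
| $P_t,\ P_{\ge s},\ P_{>s}$ | coordinate projections onto the indicated stages |
| $\xi$ | unknown target |
| $\tau$ | time to go |

## I. Introduction

The position of an interstellar object (ISO) becomes accurately known only shortly before encounter. An early correction is cheap but may be aimed at the wrong place, while a late one is well aimed but expensive. The best compromise solves a partially observed stochastic control problem, which depends on the whole posterior distribution and on all future measurements.

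Practical designs avoid that problem. A filter produces an estimate, and a guidance law acts on it. In Neural-Rendezvous [1], a network imitates model predictive control (MPC) evaluated at the estimate, and a tracking controller bounds the expected delivery error. Such a bound does not say whether another policy with the same sensors could do far better in fuel and accuracy. Indeed, [1] supports the near-optimality of its MPC with a linear-quadratic result [2] and leaves the global nonlinear question open. We study the underlying question: *how much is lost by steering on the estimate?*

### Outline of the Approach

We compare with the best causal policy. For a class of linear laws, the closed-loop output is a fixed transform of the output of any competitor. For each competitor, we construct a quadratic cost whose MPC keeps this transform small. A duality argument then produces one law that works against all competitors and all distributions.

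### Contribution

Throughout, the control does not affect the information, and conditional means are exact.

1. **Upper bound (Theorem 1).** Every time-varying linear system with norm costs has a distribution-free linear law with ratio $O(m+n\min\{n,\log 2T\})$. No stability, controllability, conditioning or independence assumption is needed. For expected total cost, a convex program finds the best law in the class and its exact worst-case ratio.
2. **Lower bound (Theorem 2).** For expected total cost, no policy using finitely many conditional moments can guarantee a ratio below $n+1$. For $m\le n<T$, the two bounds agree up to $O(\log T)$. They agree exactly when only the terminal state is charged.
3. **Nonlinear flyby (Theorem 3).** Under a gravity-gradient bound, with a known spacecraft state, an explicit law has ratio $2e$ and proportional navigation with gain 3 has ratio at most 9. Both constants are multiplied by a gravity factor, which is about $1.0002$ for a one-day approach at 1 AU.

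### Remarks on Related Work

Certainty equivalence is exact for linear dynamics and quadratic cost, including with non-Gaussian noise [3, 4]. For other costs, the closest general result we know is that of Bozkurt et al. [5]. It covers nonlinear systems and gives additive bounds that accumulate estimation errors over the horizon, weighted by Lipschitz constants of the value functions. Our bounds are multiplicative and stay bounded as the horizon grows. Losses caused by action-dependent observations, which we exclude, are studied in [6].

Classical midcourse guidance optimizes corrections for a specified error model [7–9]. Our flyby law is related to Breakwell's geometric spacing of corrections [7]. Multiplicative guarantees also exist in inventory control [10], where the policy uses conditional distributions, and for affine rules in two-stage robust optimization [11].

The proofs adapt two known ideas. Choosing an inner product from the data and then dualizing is standard in the theory of projection constants [12, 13]. Lemma 4 is a time-varying relative of the bound on peak gain by Hankel singular values [14].

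### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $p'$ for the exponent conjugate to $p$. For an event $\mathcal E$, we write $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$.

## II. Technical Challenges in Guidance from Estimates

For $t=1,\dots,T$, consider

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad z_t=C_tx_t+D_tu_t-\rho_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $z_t$ lies in a finite-dimensional space $Z_t$ with an arbitrary norm $\|\cdot\|_t$. The matrices are deterministic. For $1\le p\le\infty$, the cost is

$$J_p(u)=\|z\|_{(p)}:=\Big(\mathbb E\sum_t\|z_t\|_t^p\Big)^{1/p},$$

with the essential supremum of $\max_t\|z_t\|_t$ when $p=\infty$. Expected delta-V plus weighted miss is the case $p=1$, with $z_t=u_t$ for $t<T$ and $z_T$ the weighted miss.

**Assumption 1.** The variables $x_1,w_t,\rho_t$ belong to $L^p$ and have an arbitrary joint law. The filtration $\mathcal F_1\subset\dots\subset\mathcal F_T$ does not depend on the control.

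A *causal policy* is a sequence of $\mathcal F_t$-measurable inputs $u_t\in L^p$, and $J_p^*$ is the infimum of $J_p$ over these policies.

**Remark 1.** The condition on the filtration holds for linear measurements with any exogenous additive noise, because the known effect of past inputs can be subtracted [15].

Our lower bounds use the following martingale. Fix $\delta\in(0,1)$ and set $\mu_1=1$. Independently at each step, let $\mu_{k+1}=\mu_k/\delta$ with probability $\delta$, and $\mu_{k+1}=0$ otherwise. Given a last index $j$, the events

$$\mathcal E_k=\{\mu_k>0=\mu_{k+1}\}\quad(k<j),\qquad \mathcal E_j=\{\mu_j>0\}$$

form a partition. We have $\mathbb E[\mu_k;\mathcal E_k]=1-\delta$ for $k<j$ and $\mathbb E[\mu_j;\mathcal E_j]=1$. On $\mathcal E_k$, every other $\mu_i$ with $i\le j$ is at most $\delta\mu_k$. Hence, for fixed vectors in any normed space,

$$\lim_{\delta\to0}\mathbb E\Big\|\sum_{k\le j}\mu_kv_k\Big\|=\sum_{k\le j}\|v_k\|. \tag{2}$$

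**Example 1 (MPC with the true cost can lose a factor $T$).** Let $x_{t+1}=x_t+u_t$ be scalar, with cost $\sum_{t<T}c_t|u_t|+2|x_T|$ and $1\le c_1<\dots<c_{T-1}<2$. MPC that treats the estimate as exact cancels it at every stage. Take $x_1=\mu_T$, and reveal $\mu_t$ at stage $t$. Since $\mathbb E|\mu_{t+1}-\mu_t|=2(1-\delta)$, this MPC costs at least $1+2T(1-\delta)$. Applying no control costs 2.

**Problem.** Find a law that uses only conditional means and is within a horizon-independent factor of $J_p^*$ for every distribution. Determine how small that factor can be.

## III. Linear Guidance from Conditional Means

### A. Gains and a Comparison Identity

Stack the outputs as $z=d+Hu$ in $Z=Z_1\oplus\dots\oplus Z_T$. Let $U_s$ be the space of input sequences that vanish before stage $s$, and put $N_s=HU_s$. Then $N_1\supset\dots\supset N_{T+1}=\{0\}$, and vectors in $N_s$ vanish before stage $s$.

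**Definition 1.** A *gain* is a tuple $K$ of linear maps $K_s:Z\to U_s$ such that, with $V_s=HK_s$,

$$K_s=K_sP_{\ge s},\qquad V_s=0\ \text{ on }N_{s+1},\qquad \sum_sV_s=I\ \text{ on }N_1. \tag{3}$$

Its guidance law is

$$u^K=-\sum_{s=1}^TK_s\,\mathbb E_sd. \tag{4}$$

At stage $s$, the law forecasts the remaining zero-input output and revises its present and future inputs. It is causal because $K_s$ takes values in $U_s$.

**Lemma 1.** *Let $z$ be the output of any causal policy $u$. Then the output of $u^K$ is*

$$z^K=z-\sum_sV_s\,\mathbb E_sz. \tag{5}$$

*Proof.* Write $Hu=\sum_tv_t$, where $v_t\in N_t$ is the response to $u_t$ alone and is $\mathcal F_t$-measurable. If $s\ge t$, then $\mathbb E_sv_t=v_t$. If $s<t$, then both $v_t$ and $\mathbb E_sv_t$ lie in $N_{s+1}$, where $V_s$ vanishes. Therefore

$$\sum_sV_s\mathbb E_sHu=\sum_sV_sHu=Hu.$$

The right side of (5) thus equals $d-\sum_sV_s\mathbb E_sd=z^K$. ∎

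For any tuple $V$ of linear maps on $Z$, define

$$\gamma_p(V)=\sup\Big\|\sum_sV_s\mathbb E_sz\Big\|_{(p)},$$

where the supremum is over all filtered probability spaces and all $z$ with $\|z\|_{(p)}\le1$. Lemma 1 gives

$$J_p(u^K)\le(1+\gamma_p(V))\,J_p^*. \tag{6}$$

### B. Exact Worst-Case Ratio

**Lemma 2.** *Give $Z$ the norm $\|\zeta\|=\sum_t\|\zeta_t\|_t$. For every gain,*

$$\gamma_1(V)=\max_{\|\zeta\|=1}\sum_s\|V_s\zeta\|. \tag{7}$$

*For $p=1$, the constant in (6) is the smallest that holds for all data satisfying Assumption 1.*

*Proof.* The triangle and Jensen inequalities give "$\le$" in (7). Conversely, let $\zeta$ attain the maximum. Choose the $\rho_t$ so that $d=\mu_{T+1}\zeta$, and reveal $\mu_s$ at stage $s$. Then $J_1^*\le\|d\|_{(1)}=1$ and $\mathbb E_sd=\mu_s\zeta$. By (2), as $\delta\to0$,

$$\Big\|\sum_sV_s\mathbb E_sd\Big\|_{(1)}\to\sum_s\|V_s\zeta\|,\qquad J_1(u^K)\to1+\sum_s\|V_s\zeta\|. \qquad∎$$

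**Remark 2.** Minimizing (7) subject to the affine constraints (3) is a convex program with no probabilities in it. Only extreme points of the stage unit balls need to be tested. If these balls are polytopes given by their vertices, the program is a linear program of polynomial size.

## IV. Quadratic MPC Under Non-Quadratic Costs

### A. The Gain of a Quadratic MPC

Choose a basis of each $Z_t$, and give $Z$ the resulting Euclidean structure. In this subsection, $V_s$ is the orthogonal projection onto $N_s\cap N_{s+1}^\perp$. These projections have mutually orthogonal ranges. They describe certainty-equivalent MPC for the cost $\sum_t|z_t|^2$.

**Lemma 3.** *There is a gain with $HK_s=V_s$. Each $V_s$ has rank at most $m$. For $1\le k<T$, the matrix*

$$G_k=P_{>k}(V_1+\dots+V_k)$$

*has operator norm at most 1 and rank at most $n$.*

*Proof.* Define $K_s$ by composing $V_s$ with a linear right inverse of $H:U_s\to N_s$. Conditions (3) follow from the definition of $V_s$. Also $\dim N_s-\dim N_{s+1}\le m$. The matrix $G_k$ is a product of two orthogonal projections, so its norm is at most 1.

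A vector $v$ in the range of $V_1+\dots+V_k$ has the form $Hu$ and is orthogonal to $N_{k+1}$. Let $x\in\mathbb R^n$ be the state that $u$ produces at stage $k+1$ from rest, and let $Ox$ be the subsequent zero-input output. Then $P_{>k}v\in Ox+N_{k+1}$. Since $N_{k+1}$ is supported after stage $k$, we also have $P_{>k}v\perp N_{k+1}$. Thus $P_{>k}v$ is the projection of $Ox$ onto $N_{k+1}^\perp$. These projections form a space of dimension at most $n$. ∎

Define

$$\kappa=\min\Big\{\operatorname{rank}H,\ \ \big(\sqrt m+\sqrt{2n(1+\ln2T)}\big)^2,\ \ \big(\sqrt m+2\pi n\big)^2\Big\}. \tag{8}$$

The next estimate removes the dependence on the horizon. It holds for arbitrary weights, so it needs no decay rate for the closed loop.

**Lemma 4.** *Put $\Gamma_{ts}=\|P_tV_s\|_F$. For all $q_1,\dots,q_T>0$,*

$$\sum_s\Big(\sum_{t\ge s}q_t\Gamma_{ts}\Big)^2\le\kappa\sum_tq_t^2. \tag{9}$$

*Proof.* Normalize $\sum_tq_t^2=1$. By Cauchy–Schwarz, the left side is at most $\sum_s\|V_s\|_F^2=\operatorname{rank}H$. Since $\Gamma_{ss}\le\sqrt m$, it is also at most $(\sqrt m+\sqrt\Theta)^2$, where

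$$\Theta=\sum_s\Big(\sum_{t>s}q_t\Gamma_{ts}\Big)^2.$$

We bound $\Theta$ in two ways. In both, time is measured by accumulated weight.

*The logarithmic bound.* Put $\theta_k=q_k^2+1/T$ and $L(s,t)=\sum_{k=s+1}^t\theta_k$. Then $1/T\le L(s,t)\le2$ for $t>s$, so comparison with an integral gives

$$\sum_{t>s}\frac{q_t^2}{L(s,t)}\le\sum_{t>s}\frac{\theta_t}{L(s,t)}\le1+\ln2T.$$

By Cauchy–Schwarz, orthogonality and Lemma 3,

$$\frac{\Theta}{1+\ln2T}\le\sum_{s<t}L(s,t)\Gamma_{ts}^2=\sum_{k=2}^T\theta_k\sum_{s<k\le t}\Gamma_{ts}^2=\sum_{k=2}^T\theta_k\|G_{k-1}\|_F^2\le2n.$$

*The horizon-free bound.* To prove $\sqrt\Theta\le2\pi n$, it suffices to bound $\sum_{s<t}f_sq_t\Gamma_{ts}$ by $2\pi n$ for positive $f_s$ with $\sum_sf_s^2=1$. Now put $\theta_k=f_k^2+q_{k+1}^2$ and $L(s,t)=\sum_{k=s}^{t-1}\theta_k$. Then

$$\sum_{s<t}f_sq_t\Gamma_{ts}=\sum_{k=1}^{T-1}\theta_k\sum_{s\le k<t}\frac{f_sq_t\Gamma_{ts}}{L(s,t)}. \tag{10}$$

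Fix $k$. By Lemma 3, $G_k=\sum_{i=1}^na_ib_i^\top$ with $|a_i|,|b_i|\le1$. For $s\le k<t$, we have $P_tV_s=P_tG_kV_s$. Hence

$$\Gamma_{ts}\le\sum_i|P_ta_i|\,|V_sb_i|,\qquad L(s,t)\ge\alpha_s+\beta_t,$$

where $\alpha_s=f_s^2+\dots+f_k^2$ and $\beta_t=q_{k+1}^2+\dots+q_t^2$.

For each $i$, define two step functions on $(0,\infty)$. Let $\phi=|V_sb_i|/f_s$ on $(\alpha_s-f_s^2,\alpha_s]$, and let $\psi=|P_ta_i|/q_t$ on $(\beta_t-q_t^2,\beta_t]$. Both are zero elsewhere, and both have $L^2$ norm at most 1. Hilbert's inequality [16] states that the kernel $1/(\alpha+\beta)$ has norm $\pi$ on $L^2(0,\infty)$. Therefore

$$\sum_{s\le k<t}\frac{f_sq_t\,|V_sb_i|\,|P_ta_i|}{\alpha_s+\beta_t}\le\iint\frac{\phi(\alpha)\psi(\beta)}{\alpha+\beta}\,d\alpha\,d\beta\le\pi.$$

Each inner sum in (10) is thus at most $\pi n$. Since $\sum_k\theta_k\le2$, the bound follows. ∎

### B. Choosing the Quadratic Weights

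**Lemma 5.** *Let $X$ be a finite-dimensional normed space. Let $z\in L^p(X)$ and $y\in L^{p'}(X^*)$ have norms $a$ and $b$, and let $q>\sqrt{ab}$. There are dual bases of $X$ and $X^*$ in which, for every matrix $M$,*

$$\big\||Mz|\big\|_{L^p}\le q\|M\|_F,\qquad\big\||My|\big\|_{L^{p'}}\le q\|M\|_F.$$

*Proof.* The statement is symmetric in $z$ and $y$, so assume $p\le2$. In any initial basis, put

$$S_0=a^{2-p}\,\mathbb E\big[\|z\|^{p-2}zz^\top\big],$$

with the integrand zero where $z=0$. Then $f^\top S_0f\le a^2\|f\|_*^2$ for all $f\in X^*$. Since $ab<q^2$, for small $\epsilon>0$ the positive definite matrix $S=S_0+\epsilon I$ satisfies $b\,|S^{1/2}f|\le q^2\|f\|_*$.

Use the dual coordinates $\tilde z=qS^{-1/2}z$ and $\tilde y=q^{-1}S^{1/2}y$. Then $\||\tilde y|\|_{L^{p'}}\le q$, which gives the second inequality. Hölder's inequality gives the first:

$$\big(\mathbb E|M\tilde z|^p\big)^{2/p}\le a^{2-p}\,\mathbb E\big[\|z\|^{p-2}|M\tilde z|^2\big]=q^2\operatorname{tr}\big(MS^{-1/2}S_0S^{-1/2}M^\top\big)\le q^2\|M\|_F^2. \qquad∎$$

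## V. The Price of Separation

### A. Optimality Guarantee

**Theorem 1.** *Fix the matrices in (1), the stage norms, and $p\in[1,\infty]$. There is a gain $K$, depending only on these, such that*

$$J_p(u^K)\le(1+\kappa)\,J_p^* \tag{11}$$

*for all random data and all filtrations satisfying Assumption 1. Here $\kappa=O(m+n\min\{n,\log2T\})$ is given by (8).*

*Proof.* By (6), it suffices to find a gain with $\gamma_p(V)\le\kappa$. The proof has three steps.

1. We express $\gamma_p$ through a convex family of linear tests.
2. We pass each test with a suitable quadratic MPC.
3. We use duality to pass all tests with one gain.

**Step 1: Describe the tests.** A test consists of a filtered probability space and random vectors $z\in Z$ and $y\in Z^*$ with $\|z\|_{(p)}\le1$ and $\|y\|_{(p')}\le1$. The norm of $y$ uses the dual stage norms. Each test defines a linear functional

$$\varphi(V)=\sum_s\mathbb E\langle y,V_s\mathbb E_sz\rangle$$

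on the finite-dimensional space of tuples $V$. Let $\Phi$ be the set of these functionals. By $L^p$ duality, $\gamma_p(V)=\sup_{\varphi\in\Phi}\varphi(V)$.

The set $\Phi$ is bounded and symmetric. It is also convex: choosing between two tests by a coin toss revealed at stage 1 gives a test whose functional is the corresponding convex combination. Hence $\gamma_p$ is a seminorm, and the linear functionals dominated by it form the closure $\overline\Phi$.

**Step 2: Pass one test.** Fix a test and $\epsilon>0$. Apply Lemma 5 at each stage with

$$q_t^2=\|z_t\|_{L^p}\|y_t\|_{L^{p'}}+\epsilon/T.$$

Hölder's inequality gives $\sum_tq_t^2\le1+\epsilon$. In the resulting coordinates, take the gain of Lemma 3. Each $V_s$ is an orthogonal projection, $V_sP_t=0$ for $t<s$, and $\mathbb E_s$ is a contraction on $L^p$. Therefore

$$\mathbb E\langle y,V_s\mathbb E_sz\rangle=\mathbb E\langle V_sy,\mathbb E_sV_sz\rangle\le\big\||V_sy|\big\|_{L^{p'}}\big\||V_sz|\big\|_{L^p}\le\Big(\sum_{t\ge s}q_t\Gamma_{ts}\Big)^2.$$

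The last step uses the triangle inequality over stages and Lemma 5. Summing over $s$ and applying Lemma 4 gives $\varphi(V)\le(1+\epsilon)\kappa$.

**Step 3: Pass all tests.** The tuples $(HK_s)_s$ arising from gains form a nonempty affine space $\mathcal A$, which does not depend on any choice of bases. A seminorm attains its minimum on a finite-dimensional affine space. Let $c$ be the minimum of $\gamma_p$ on $\mathcal A$.

By the Hahn–Banach theorem, some $\varphi\in\overline\Phi$ is identically $c$ on $\mathcal A$. Since $\Phi$ is convex and symmetric, 0 lies in its relative interior. Thus $(1-\epsilon)\varphi\in\Phi$ for every $\epsilon\in(0,1)$. Step 2 now yields $(1-\epsilon)c\le(1+\epsilon)\kappa$, and hence $c\le\kappa$. ∎

**Example 2.** Suppose some causal policy achieves expected delta-V at most $\bar v$ and expected miss at most $\bar e$. Weight these costs by $1/\bar v$ and $1/\bar e$, so that $J_1^*\le2$. The law of Theorem 1 then meets both requirements up to the factor $2(1+\kappa)$.

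### B. Limits of Moment-Based Guidance

Filters usually report a covariance as well as a mean, and learned guidance laws are nonlinear. Neither feature removes the factor $n$.

An *order-$\ell$ moment policy* chooses $u_t$ as any measurable function of an independent random seed, its past inputs, and all conditional moments $\mathbb E_s[x_s^\alpha]$ with $s\le t$ and $|\alpha|\le\ell$. It may be designed with full knowledge of the distribution.

**Theorem 2.** *Fix $n,\ell\ge1$ and $\epsilon>0$. Let $\mathbf e_t$ be the coordinate vectors of $\mathbb R^n$, and consider the single-input system*

$$x_{t+1}=x_t+\mathbf e_tu_t\quad(t\le n),\qquad J_1(u)=\mathbb E\Big[\lambda\sum_{t\le n}|u_t|+\|x_{n+1}\|_\infty\Big].$$

*For all sufficiently small $\lambda\ge0$, there are a bounded random initial state and a filtration for which every order-$\ell$ moment policy has positive cost and satisfies*

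$$J_1(u)\ge(n+1-\epsilon)\,J_1^*.$$

*Proof.* Write $x_1=-\xi$, so that $x_{n+1}=u-\xi$. Given the past inputs, the conditional moments of $x_s$ and of $\xi$ determine each other.

**Step 1: Hide a sign from the mean.** Take $\mu_1,\dots,\mu_{n+1}$ from Sec. II, and independent uniform signs $\sigma_1,\dots,\sigma_n$. Stage $k\le n$ reveals $\mu_k$ and $\sigma_k$. Define $\xi^0\in\mathbb R^n$ by

$$\xi^0_j=\sigma_j(\mu_{n+1}-\mu_j).$$

Then $\mathbb E_k\xi^0_j=\sigma_j(\mu_k-\mu_j)$ for $j<k$, and $\mathbb E_k\xi^0_j=0$ for $j\ge k$. The means up to stage $k$ therefore do not involve $\sigma_k$.

**Step 2: Make the higher moments constant.** Let $m_\alpha$ be the moments of the uniform law on $[-1,1]^n$. Every sufficiently small perturbation of its moments of orders $1,\dots,\ell$ is realized by a probability law on that cube. To see this, use the relative density $1+Q$ with $Q$ a polynomial of degree at most $\ell$. The map from $Q$ to its moments of orders $0,\dots,\ell$ is invertible, because its matrix is a Gram matrix.

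Let $\beta>0$ be small and put $R=\beta^{-2/3}$. Given $(\mu,\sigma)$, set $\xi=\xi^0$ with probability $1-\beta$. Otherwise set $\xi=R\zeta$, where $\zeta$ is drawn from a law on the cube with mean $\xi^0/R$ and higher moments

$$m_\alpha-\frac{(1-\beta)(\xi^0)^\alpha}{\beta R^{|\alpha|}},\qquad 2\le|\alpha|\le\ell.$$

For fixed $\delta$, such laws exist when $\beta$ is small, since $\xi^0$ takes finitely many values and $\beta R^2\to\infty$. By construction,

$$\mathbb E[\xi\mid\mu,\sigma]=\xi^0,\qquad\mathbb E[\xi^\alpha\mid\mu,\sigma]=\beta R^{|\alpha|}m_\alpha\quad(2\le|\alpha|\le\ell).$$

Moreover, $\mathbb E\|\xi-\xi^0\|_\infty\to0$ as $\beta\to0$, because $\beta R\to0$.

**Step 3: Compare the costs.** For a moment policy, Steps 1 and 2 show that $\sigma_k$ is independent of $(u_k,\mu)$. Jensen's inequality gives $J_1(u)\ge\mathbb E\|u-\xi^0\|_\infty$. Use the partition $\mathcal E_1,\dots,\mathcal E_{n+1}$ of Sec. II.

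On $\mathcal E_k$ with $k\le n$, coordinate $k$ of $u-\xi^0$ is $u_k+\sigma_k\mu_k$. Averaged over $\sigma_k$, its absolute value is at least $\mu_k$. On $\mathcal E_{n+1}$, coordinate $n$ is $u_n-\sigma_n(1-\delta)\mu_{n+1}$, and the same argument applies. Hence

$$J_1(u)\ge(n+1)(1-\delta).$$

The causal policy $u_k=-\sigma_k\mu_k$ gives $u-\xi^0=-\mu_{n+1}\sigma$. Therefore

$$J_1^*\le n\lambda+1+\mathbb E\|\xi-\xi^0\|_\infty.$$

Choose $\delta$ and $\lambda$ small, and then $\beta$. ∎

**Corollary 1.** *Let $p=1$, and suppose only the terminal state is charged: $z_t=0$ for $t<T$ and $D_T=0$. Over all such systems with $n$ states, the best ratio that can be guaranteed from conditional means is exactly $n+1$. Finitely many higher moments do not improve it.*

*Proof.* Here $\operatorname{rank}H\le n$, so Theorem 1 gives the ratio $n+1$. Theorem 2 with $\lambda=0$ gives the converse. ∎

## VI. A Universal Flyby Law Under Nonlinear Gravity

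An ISO flyby does not match the target's velocity [1]. This special structure permits an explicit law with a small constant. Let the spacecraft position satisfy

$$\ddot r=g(r,t)+u,\qquad r\in\mathbb R^3,\quad 0\le t\le t_f,$$

and let $\xi\in L^1$ be the unknown aim point at time $t_f$.

**Assumption 2.** The initial position and velocity are known. The filtration satisfies the usual conditions and does not depend on the control. The field $g$ is smooth, $\|\partial g/\partial r\|\le\omega^2$ everywhere, and

$$\eta:=\frac{\sinh\omega t_f}{\omega t_f}-1<1,$$

with $\eta=0$ when $\omega=0$.

A causal policy is now a progressively measurable input with integrable paths. For a trade-off parameter $\tau_0\in(0,t_f)$, its random cost is

$$c(u)=\int_0^{t_f}|u|\,dt+\frac{|r(t_f)-\xi|}{\tau_0}.$$

Let $Y$ be the position that would be reached at $t_f$ by coasting from the current state, and let $G=\partial Y/\partial\dot r$. Place the origin at the initial value of $Y$. We use logarithmic time $s$, defined by $\tau(s)=t_fe^{-s}$, and put $s_0=\ln(t_f/\tau_0)$. Let $M(s)=\mathbb E_s\xi$ for $s\ge0$, in its right-continuous version, and let $M(s)=0$ for $s<0$.

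The following laws are applied until $s_0$, after which the spacecraft coasts:

$$u^{\rm win}=\frac{G^{-1}\big(M(s)-M(s-1)\big)}{\tau},\qquad u^{\rm PN}=\frac{N\,G^{-1}\big(M(s)-Y(s)\big)}{\tau}. \tag{12}$$

The first responds to the change in the estimate since the time to go was $e$ times larger. The second is proportional navigation with gain $N>1$.

**Theorem 3.** *Suppose Assumption 2 holds.*

*(a) For every causal policy $u^*$ and every $1\le p<\infty$,*

$$\|c(u^{\rm win})\|_{L^p}\le2e\,p\,\frac{1+\eta}{1-\eta}\,\|c(u^*)\|_{L^p}.$$

*The same bound holds for $u^{\rm PN}$ with $2N^2/(N-1)$ in place of $2e$.*

*(b) Let $g=0$. Suppose a deterministic causal linear map from estimate paths to inputs has expected cost at most $R$ times the optimum for every target distribution and filtration. Then*

$$R\ge2e\,\frac{s_0}{s_0+2}.$$

*Proof.* Part (b) is proved in the Appendix. For (a), we may assume $c(u^*)\in L^p$.

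**Step 1: Remove the nonlinearity.** Since $Y$ is constant while coasting, $\dot Y=Gu$ along every trajectory. The matrix $G$ is the value, after elapsed time $\tau$, of the solution of

$$\Xi''=(\partial g/\partial r)\,\Xi,\qquad \Xi(0)=0,\quad \Xi'(0)=I.$$

Picard iteration gives $\|G-\tau I\|\le\omega^{-1}\sinh\omega\tau-\tau\le\eta\tau$. Thus (12) is well defined, and

$$(1-\eta)c(u)\le\bar c(Y)\le(1+\eta)c(u),\qquad\text{where }\ \bar c(Y)=\int\frac{|dY|}{\tau}+\frac{|Y(\infty)-\xi|}{\tau_0}. \tag{13}$$

**Step 2: Bound a moving average.** For $h>0$, put $Y^h(s)=h^{-1}\int_{s-h}^sM(v)\,dv$ up to $s_0$, and keep it constant afterwards. The law $u^{\rm win}$ produces $Y^1$. We have

$$h\,\bar c(Y^h)\le\int_{-h}^{s_0-h}\frac{|M(v+h)-M(v)|}{\tau(v+h)}\,dv+\int_{s_0-h}^{s_0}\frac{|\xi-M(v)|}{\tau_0}\,dv. \tag{14}$$

Let $Y^*$ be produced by $u^*$. For $v<0$, set $Y^*(v)=0$ and interpret $\mathbb E_v$ as zero. For $v\le s_0$, define

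$$b(v)=\int_v^{s_0}|dY^*|+|\xi-Y^*(s_0)|,$$

so that $|\xi-Y^*(v)|\le b(v)$. We have $\int_{-\infty}^s dv/\tau(v)=1/\tau(s)$, and $\tau\le\tau_0$ after $s_0$. Fubini's theorem therefore gives

$$\int_{-\infty}^{s_0}\frac{b(v)}{\tau(v)}\,dv=\int_0^{s_0}\frac{|dY^*|}{\tau}+\frac{|\xi-Y^*(s_0)|}{\tau_0}\le\bar c(Y^*). \tag{15}$$

Because $Y^*$ is adapted,

$$M(v+h)-M(v)=(\mathbb E_{v+h}-\mathbb E_v)\big(\xi-Y^*(v)\big),\qquad\xi-M(v)=(I-\mathbb E_v)\big(\xi-Y^*(v)\big).$$

Let $f\ge0$ have $\|f\|_{L^{p'}}\le1$, and put $f^*=\max\{f,\sup_s\mathbb E_sf\}$. Conditional expectations are self-adjoint, so each of these two differences $X$ satisfies $\mathbb E[f|X|]\le2\,\mathbb E[f^*b(v)]$. Both denominators in (14) are at least $e^{-h}\tau(v)$. With (15), this yields

$$\mathbb E[f\,\bar c(Y^h)]\le\frac{2e^h}{h}\,\mathbb E[f^*\bar c(Y^*)].$$

Doob's maximal inequality gives $\|f^*\|_{L^{p'}}\le p$. Taking the supremum over $f$,

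$$\|\bar c(Y^h)\|_{L^p}\le\frac{2e^h}{h}\,p\,\|\bar c(Y^*)\|_{L^p}. \tag{16}$$

**Step 3: Specialize.** Taking $h=1$ and using (13) proves the first claim. Proportional navigation satisfies $dY/ds=N(M-Y)$ up to $s_0$. Its solution is

$$Y=\int_0^\infty N^2he^{-Nh}\,Y^h\,dh,$$

and the weights integrate to 1. Since $\bar c$ is convex, (16) holds for this $Y$ with $2e^h/h$ replaced by $\int_0^\infty2N^2e^{-(N-1)h}\,dh=2N^2/(N-1)$. ∎

**Example 3.** For the one-day terminal phase of [1], with the gravity gradient bounded by its solar value at 1 AU, $\eta\approx10^{-4}$. The law $u^{\rm win}$ is then within a factor 5.44 of the optimal expected cost, for any navigation statistics allowed by Assumption 2. Without gravity, mass loss or saturation, the minimum-energy MPC used for training in [1] is proportional navigation with $N=3$. With cutoff at $\tau_0$, it is within a factor 9.

**Remark 3 (thrust).** Suppose $|u^*|\le\bar u$ and the miss of $u^*$ is at most $\bar e$ almost surely. Then $b(v)\le(1+\eta)\bar u\,\tau(v)^2/2+\bar e$, and Step 2 gives

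$$|u^{\rm win}|\le\frac{(1+\eta)e^2\bar u+2\bar e/\tau_0^2}{1-\eta}.$$

**Remark 4 (the benchmark).** The discussion in [1] concerns regret against the optimum in hindsight. No uniform multiplicative bound is possible against that benchmark. If $g=0$ and $\xi=\pm\mathbf e_1$ is a fair sign revealed only at encounter, hindsight costs $1/t_f$, while every causal policy costs at least $1/\tau_0$ in expectation.

## VII. Conclusion

For linear systems with expected norm costs, control-independent information and $m\le n<T$, the worst-case price of steering on the estimate lies between $n+1$ and $O(n\min\{n,\log T\})$. A linear law designed without a noise model achieves the upper bound. Nonlinear processing of finitely many moments cannot beat the lower bound. For flybys in weak gravity gradients, the price is at most about $2e$.

Whether $O(m+n)$ holds for all horizons remains open. The results also do not enforce a prescribed thrust limit or tank size, and they do not cover sensors whose accuracy depends on the maneuvers.

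## Appendix

*Proof of Theorem 3(b).* Rescale time so that $t_f=1$. Fix an integer $k$, and put $\Delta=s_0/k$ and $v_j=j\Delta$ for $0\le j\le k$.

Feed the law a step of size $\mathbf e_1$ at logarithmic time $v_j$. Let $\nu_j$ be the signed measure given by the first component of $dY$ on $[v_j,s_0)$, together with an atom at $s_0$ that makes its total mass 1. Write $\|\nu\|=\int e^v\,|d\nu|(v)$. After $s_0$, moving $Y$ costs at least $e^{s_0}$ per unit length, which is the price of the miss. By linearity, if the estimate has jumps $a_j\mathbf e_1$ at the times $v_j$ and ends at $\xi$, the cost is at least $\|\sum_ja_j\nu_j\|$.

Fix $i\le k$. Reveal $\mu_{j+1}$ at time $v_j$ for $j\le i$, and set $\xi=\mu_{i+1}\mathbf e_1$. Waiting until $v_i$ and then making an arbitrarily short burn shows that the optimum is at most $e^{v_i}$. Summation by parts shows that the law costs at least

$$\mathbb E\Big\|\sum_{j<i}\mu_{j+1}(\nu_j-\nu_{j+1})+\mu_{i+1}\nu_i\Big\|.$$

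Put $W_i=\sum_{j<i}\|\nu_{j+1}-\nu_j\|$. Letting $\delta\to0$ in (2) gives

$$W_i+\|\nu_i\|\le Re^{v_i}\qquad(0\le i\le k). \tag{17}$$

Define $\psi(x)=e^x-2ex$ on $[0,1]$ and $\psi(x)=-ex$ for $x\ge1$. Since $ex\le e^x$, we have

$$|\psi(x)|\le e^x,\qquad 0\le\psi'(x)+2e\le e^x\qquad(x\ge0).$$

Consequently, $|\psi(x)-\psi(x+\Delta)-2e\Delta|\le(e^\Delta-1)e^x$. Set

$$\Lambda_j=\int\psi(v-v_j)\,d\nu_j(v)+e^{-v_j}W_j.$$

By (17), $|\Lambda_j|\le R$. The change in the integral from $j$ to $j+1$ equals

$$\int\big[\psi(v-v_{j+1})-\psi(v-v_j)\big]\,d\nu_{j+1}+\int\psi(v-v_j)\,d(\nu_{j+1}-\nu_j).$$

Since $\nu_{j+1}$ has mass 1, the first term is at least $2e\Delta-(e^\Delta-1)e^{-v_{j+1}}\|\nu_{j+1}\|$. The second is at least $-e^{-v_j}(W_{j+1}-W_j)$. Hence

$$\Lambda_{j+1}-\Lambda_j\ge2e\Delta-(e^\Delta-1)e^{-v_{j+1}}\big(\|\nu_{j+1}\|+W_{j+1}\big)\ge2e\Delta-(e^\Delta-1)R.$$

Summing over $j<k$ and letting $k\to\infty$ gives $2R\ge s_0(2e-R)$, which is the claim. ∎
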